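# Tuning the P-learner with Categorical Proxies: Sharp Thresholds at Correlation 1/3 and 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal learners estimate conditional average treatment effects under unmeasured confounding by regressing a doubly robust score on covariates. The *P-learner* of Sverdrup and Cui attains an oracle rate given accurate estimates of two bridge functions, but in practice these must be picked from a library of candidates. We determine how strong the proxies must be for this choice to cost nothing in rate. We assume bounded outcomes and bridges, and two proxies with $k$ levels each. Their joint law varies continuously over a connected covariate space but is not otherwise modeled. The threshold for their smallest conditional canonical correlation is $1/3$ when $k=2$ and $1/2$ for every $k\ge3$. Above it, a tuned P-learner matches the rate of a learner that is told the best candidates. Below it, double robustness is lost: even with two candidates, the worst-case risk of every estimator is at least of the order of the larger squared bridge error. We give matching minimax bounds over Sobolev balls on both sides, leaving open only the critical value. The main tool is a structure theorem for nonnegative matrices with condition number below two.

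## 1. Introduction

The conditional average treatment effect (CATE) describes how the benefit of an intervention varies with a subject's covariates. Two-stage methods such as the R-learner (Nie & Wager, 2021) and the DR-learner (Kennedy, 2023) first fit nuisance functions and then solve a regression problem whose bias is of second order in the nuisance errors. Under unconfoundedness the nuisances are themselves regressions, so held-out prediction error can be used to tune them.

Sverdrup & Cui (2023) carry this strategy to settings where a hidden confounder is measured through proxies. Their kernel P-learner has the oracle squared error $n^{-\gamma}$, with $\gamma$ set by the smoothness of the CATE, when both bridge functions are estimated at rate $o(n^{-1/4})$. Their algorithm calls for the bridges to be tuned, while their theorem concerns the pair that is finally used. A bridge function solves an integral equation, and prediction error does not measure its accuracy. We ask whether the theorem can be strengthened to require only that *some* candidates in the tuning library are accurate.

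For categorical proxies the answer has a sharp threshold. Suppose that both proxies have $k$ levels, that their conditional law is continuous on a connected covariate space, and that their conditional canonical correlations are all at least $\rho$. Let the best candidates have $L_2$ errors $\epsilon_h$ and $\epsilon_q$, and put

$$\rho_2=\tfrac13,\qquad \rho_k=\tfrac12\quad(k\ge3).$$

For bounded outcomes and bridges and a CATE in a Sobolev ball, we show that the minimax squared error has order

$$n^{-\gamma}+\min\{(\epsilon_h\epsilon_q)^{2\gamma},\epsilon_h^2,\epsilon_q^2\}\quad\text{if }\rho>\rho_k,
\qquad\qquad n^{-\gamma}+\max\{\epsilon_h^2,\epsilon_q^2\}\quad\text{if }\rho<\rho_k .$$

The first is also the minimax rate when the best candidates are known.

### 1.1 Proxy Strength and Simpson's Paradox

Any check of a candidate bridge must pool subjects with different covariates. Pooling averages the contingency tables of the two proxies, and an average of invertible tables can be singular. For example, each of

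$$\frac14\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad \frac14\begin{pmatrix}1&0\\2&1\end{pmatrix}$$

has correlation $1/3$, yet the proxies are independent under their average. Two candidates that differ by a null vector of the pooled table satisfy the same pooled moment equations.

The question is how much association within strata rules this out. With three or more levels there is a second danger, since the correspondence between the levels of the two proxies can rotate as the covariates change. We prove that canonical correlations above $1/2$ exclude both dangers, however many levels there are and however unbalanced the margins.

### 1.2 Previous Work

The proximal framework and its doubly robust score are due to Miao et al. (2018), Tchetgen Tchetgen et al. (2020) and Cui et al. (2024). Yang et al. (2023) give further upper bounds for proximal CATEs. Under unconfoundedness, Kennedy et al. (2024) and Liu & Neykov (2026) derive minimax CATE rates with smooth nuisances.

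The closest work concerns selection. Li et al. (2024) and Ghassami et al. (2025) validate solutions of conditional moment equations through an estimate of the conditional expectation operator, whose error enters their bounds. We use no such estimate. Our criterion is the min-max objective of Dikkala et al. (2020) with differences of candidates as test functions. Tournaments of this kind are used in off-policy evaluation by Liu et al. (2025) and by van der Laan et al. (2026), who obtain a doubly robust oracle bound. Our procedure below the threshold adapts the pseudo-risk of Cui & Tchetgen Tchetgen (2024).

Our lower bounds hide variation at a fine covariate scale, an idea found in Robins & Ritov (1997), Balakrishnan et al. (2023) and Jin & Syrgkanis (2024). Foster et al. (2022) show in offline reinforcement learning that even two candidate value functions can be hard to tell apart. Our contribution is the exact proxy strength at which the obstruction disappears, together with the CATE rates on either side.

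Pooling of $2\times2$ tables is studied by Zidek (1984) and Good & Mittal (1987). A second-moment argument yields a dominant permutation in a table whose canonical correlations exceed $1/\sqrt2$. The constants $1/2$ and $1/\sqrt2$ also arise in Nikolski's (1999) inversion problem for complex convolutions. We do not know of an earlier source for Proposition 1, or for Proposition 2 with $k\ge3$.

## 2. CATE Estimation with a Library of Bridge Functions

### 2.1 Setup

We observe $n\ge2$ independent copies of $(X,A,Z,W,Y)$, with treatment $A\in\{0,1\}$ and proxies $Z,W\in\{1,\dots,k\}$. The support $\mathcal X$ of $X$ is a compact connected metric space. The target is $\tau^*(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L_2(P)$ and $L_1(P)$ norms, $\mathbb P_n$ for the sample mean, and $s_a=2a-1$.

**Assumption 1.** Consistency and positivity hold, and a latent $U$ satisfies $Y\perp Z\mid U,A,X$, $\;W\perp(Z,A)\mid U,X$ and $(Y(0),Y(1))\perp A\mid U,X$. Each proxy is complete for $U$ given $(A,X)$. There are bridge functions with

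$$\mathbb E[Y-h^*(W,A,X)\mid Z,A,X]=0,\qquad \mathbb E[\mathbb 1\{A=a\}q^*(Z,a,X)\mid W,X]=1. \tag{1}$$

These are the identifying conditions of Sverdrup & Cui (2023). The score

$$\Gamma(h,q)=s_A\,q(Z,A,X)\{Y-h(W,A,X)\}+h(W,1,X)-h(W,0,X)$$

then satisfies $\mathbb E[\Gamma(h^*,q^*)\mid X]=\tau^*(X)$.

A *table* is a $k\times k$ probability mass function $T$ with positive row margins $\mu$ and column margins $\nu$. Its normalization is the matrix $B_{ij}=T_{ij}/\sqrt{\mu_i\nu_j}$, whose largest singular value is one. Its *strength* $\rho(T)$ is the smallest singular value of $B$, that is, the smallest canonical correlation. For $k=2$ this is the absolute Pearson correlation.

**Assumption 2.** The table $T_{a,x}$ of $(Z,W)$ given $A=a,X=x$ is continuous in $x$, and $\rho(T_{a,x})\ge\rho$ for all $a,x$.

**Assumption 3.** A continuous kernel, with reproducing kernel Hilbert space $\mathcal C$, has Mercer eigenpairs $(\sigma_j,\psi_j)$ under the law of $X$, with $\sigma_j\le Gj^{-1/p}$ and $\|\psi_j\|_\infty\le G$. Moreover $\tau^*=\sum_j\tau_j\psi_j$ with $\sum_j\sigma_j^{2\beta-1}\tau_j^2\le1$. Here $0<p<1$ and $0<\beta<1/2$.

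The oracle exponent and the corresponding ridge penalty are

$$\gamma=\frac{1-2\beta}{1-2\beta+p},\qquad \lambda_n=n^{-1/(1-2\beta+p)}.$$

**Assumption 4.** The learner is given functions $h_1,\dots,h_K$ and $q_1,\dots,q_K$, with $K\le n$, such that $\|h_{j^*}-h^*\|\le\epsilon_h$ and $\|q_{l^*}-q^*\|\le\epsilon_q$ for some unknown $j^*,l^*$. The outcome, the bridges and the candidates are bounded in absolute value by $M$.

The candidates are treated as fixed, as they are after conditioning on a training fold.

### 2.2 A Validation Criterion for Bridge Functions

For $\rho>\rho_k$, set $\kappa=\rho(3\rho-1)/4$ if $k=2$ and $\kappa=1/525$ if $k\ge3$. Let $\mathcal G_h$ consist of the functions

$$(z,a,x)\mapsto(h_j-h_l)(\pi_a(z),a,x),$$

over all $j,l$ and all permutations $\pi_0,\pi_1$ of the levels. Define $\mathcal G_q$ in the same way from the differences $q_j-q_l$, as functions of $(w,a,x)$.

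**Algorithm 1** *(Tuned P-learner).*

**Step 1.** Choose $\hat h$ and $\hat q$ from the library to minimize

$$V_h(h)=\max_{g\in\mathcal G_h}\mathbb P_n\big[g\,(Y-h)-\tfrac\kappa2g^2\big],\qquad
V_q(q)=\max_{g\in\mathcal G_q}\mathbb P_n\big[g(W,0,X)+g(W,1,X)-gq-\tfrac\kappa2g^2\big].$$

Omitted arguments are the observed ones.

**Step 2.** Minimize $\mathbb P_n\{\Gamma(\hat h,\hat q)-\tau(X)\}^2+\lambda\|\tau\|_{\mathcal C}^2$ over $\tau\in\mathcal C$, and clip the result to $[-2M,2M]$.

For weaker proxies we compare the fitted CATEs instead. Write $\|f\|_{n,\lambda}^2=\mathbb P_nf^2+\lambda\|f\|_{\mathcal C}^2$.

**Algorithm 2** *(Selection by stability).*

**Step 1.** For every $j,l$, let $\hat\tau_{jl}$ be the kernel ridge fit to $\Gamma(h_j,q_l)$ with $\lambda=\lambda_n$.

**Step 2.** Choose $\hat j$ to minimize $\max_{l,l'}\|\hat\tau_{jl}-\hat\tau_{jl'}\|_{n,\lambda}$, and return $\hat\tau_{\hat j1}$ clipped to $[-2M,2M]$.

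## 3. Minimax Bounds for the Tuned P-learner

The first step is to show that strong proxies determine a matching between their levels.

**Proposition 1.** *Let $B$ be a square matrix with nonnegative entries and all singular values in $[\rho,1]$, where $\rho>1/2$. There is a permutation $\pi$ such that $B_{i\pi(i)}\ge\rho$ for every $i$, and every other entry is at most $1-\rho$.*

No entry can cross $1/2$, so the permutation is constant along continuous paths. At $\rho=1/2$ it is no longer determined: the average of the $3\times3$ identity and a cyclic shift has singular values $1,\frac12,\frac12$.

With unequal margins, the matched table need not be diagonally dominant. It nevertheless satisfies an inequality that is linear in the table, and therefore survives pooling.

**Proposition 2.** *Let $\rho>\rho_k$. Each table $T$ with $\rho(T)\ge\rho$ has a permutation $\pi_T$, locally constant in $T$, such that for $(Z,W)\sim T$ and every real function $f$,*

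$$\mathbb E[f(\pi_T(Z))f(W)]\ \ge\ \kappa\,\mathbb E\big[f(\pi_T(Z))^2+f(W)^2\big]. \tag{2}$$

In particular, every mixture of tables from a connected family of such tables is invertible.

For a given kernel and covariate law, let $\mathfrak R_n=\inf_{\hat\tau}\sup\mathbb E\|\hat\tau-\tau^*\|^2$. The supremum is over laws and libraries satisfying Assumptions 1–4. The estimator is any function of the data, the library and the constants in the assumptions; it need not select a candidate. In the *Sobolev case*, $X$ is uniform on $[0,1]$, $(\psi_j)$ is the trigonometric basis and $\sigma_j=j^{-1/p}$.

**Theorem 1.** *Fix $k\ge2$, $\rho\in(0,1)$, $M\ge4$, $G\ge2$, $p$ and $\beta$. In the Sobolev case the following hold, with constants independent of $n$, $K$ and $\epsilon_h,\epsilon_q\in[0,1]$.*

*(i) If $\rho>\rho_k$, or if $K=1$, then*
$$\mathfrak R_n\asymp n^{-\gamma}+\min\{(\epsilon_h\epsilon_q)^{2\gamma},\epsilon_h^2,\epsilon_q^2\}.$$

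*(ii) If $\rho<\rho_k$ and $K\ge2$, then*
$$\mathfrak R_n\asymp n^{-\gamma}+\max\{\epsilon_h^2,\epsilon_q^2\}.$$
*The second term remains a lower bound when $\tau^*$ is known to be constant.*

*The upper bounds hold for every kernel and covariate law satisfying Assumption 3. They are attained by Algorithm 1 with a suitable $\lambda$ (omitting Step 1 if $K=1$) and by Algorithm 2, respectively.*

All proofs are in the Appendix. When $\epsilon_h\epsilon_q\le n^{-1/2}$, the penalty in (i) is $\lambda_n$, so the errors need not be known.

To compare with Sverdrup & Cui (2023), take $\epsilon_h=\epsilon_q=n^{-\delta}$ and a CATE smooth enough that $\gamma>1/2$.

- Above the threshold, the oracle rate is attainable exactly when $\delta\ge1/4$. Their fourth-root exponent cannot be lowered, but it need only hold for the best candidates.
- Below the threshold, the oracle rate is attainable exactly when $\delta\ge\gamma/2$. For $1/4<\delta<\gamma/2$, the library contains a pair meeting their condition, yet no estimator attains their rate.

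The contrast is greatest at $\epsilon_h=0$ and $\epsilon_q=1$, where the true outcome bridge is in the library. The risk is then of order $n^{-\gamma}$ above the threshold and is bounded away from zero below it.

## 4. Two Extremal Examples

For each $\rho<\rho_k$ we construct a continuous loop of tables $T_\theta$, $\theta\in\mathbb R/\mathbb Z$, such that

$$T_\theta\text{ has positive entries},\qquad \rho(T_\theta)>\rho,\qquad \bar T=\int_0^1T_\theta\,d\theta\ \text{ is singular}. \tag{3}$$

**Binary proxies.** Code the levels as $\pm1$ and fix $r\in(\rho,1/3)$. Since $r/(1+r)<1/4$, there is a continuous periodic $m(\theta)$ with $|m|\le1/2$, $\int m=0$ and $\int m^2=r/(1+r)$. Put

$$T_\theta(z,w)=\tfrac14\big[1+m(z-w)+\{r-(1+r)m^2\}zw\big].$$

The entries are $(1+r)(1-m^2)/4$ and $(1\pm m)\{1-r\pm(1+r)m\}/4$, which are positive because $r<1/3$. The proxies have means $m$ and $-m$ and covariance $r(1-m^2)$, so their correlation is $r$ at every $\theta$. The average $\bar T$ is the uniform table.

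**Three or more levels.** The $3\times3$ circulant

$$R_\theta(i,j)=\tfrac13\big[1+\cos 2\pi\{\theta+(i-j)/3\}\big]$$

is doubly stochastic, with eigenvalues $1$ and $\frac12e^{\pm2\pi\mathrm i\theta}$. For small $\eta>0$, put

$$T_\theta=\frac{1-\eta}{k}\,(R_\theta\oplus I_{k-3})+\frac{\eta}{k^2}\mathbf 1\mathbf 1^\top .$$

Its strength is $(1-\eta)/2>\rho$, and $\bar T$ annihilates $(1,-1,0,\dots,0)^\top$.

Appendix D runs these loops rapidly in $x$. This gives two families of causal models that have different constant treatment effects and share one library, and that no test can reliably separate.

## 5. Discussion and Extensions

For categorical proxies, one measure of association decides whether the P-learner's guarantee survives tuning. The failure does not come from ill-posedness, since the bridge equations in our examples are uniformly well conditioned at every covariate value.

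The lower bound uses continuous tables with no common modulus of continuity, as the assumptions of Sverdrup & Cui (2023) allow. It does not apply when enough structure is assumed to estimate the tables. We have not determined the rate at $\rho=\rho_k$, and we have not treated continuous proxies or unequal numbers of levels. The constant $1/525$ is not optimized, and a better value would matter for using Algorithm 1 at moderate sample sizes.

## References

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.

Cui, Y., Pu, H., Shi, X., Miao, W., and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *JASA* 119.

Cui, Y. and Tchetgen Tchetgen, E. (2024). Selective machine learning of doubly robust functionals. *Biometrika* 111.

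Dikkala, N., Lewis, G., Mackey, L., and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. *NeurIPS*.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*.

Ghassami, A., Robins, J. M., and Rotnitzky, A. (2025). Debiased ill-posed regression. arXiv:2505.20787.

Good, I. J. and Mittal, Y. (1987). The amalgamation and geometry of two-by-two contingency tables. *Ann. Statist.* 15.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.* 17.

Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

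Li, Z., Lan, H., Syrgkanis, V., Wang, M., and Uehara, M. (2024). Regularized DeepIV with model selection. arXiv:2403.04236.

Liu, P., et al. (2025). Model selection for off-policy evaluation: new algorithms and experimental protocol. arXiv preprint.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.

Nie, X. and Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika* 108.

Nikolski, N. (1999). In search of the invisible spectrum. *Ann. Inst. Fourier* 49.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

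Sverdrup, E. and Cui, Y. (2023). Proximal causal learning of conditional average treatment effects. *ICML*.

Tchetgen Tchetgen, E., Ying, A., Cui, Y., Shi, X., and Miao, W. (2020). An introduction to proximal causal learning. arXiv:2009.10982.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Laan, L., Syrgkanis, V., and Kallus, N. (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.

Yang, Y., Kuchibhotla, A. K., and Tchetgen Tchetgen, E. (2023). Forster–Warmuth counterfactual regression: a unified learning approach. arXiv:2307.16798.

Zidek, J. (1984). Maximal Simpson-disaggregations of 2 × 2 tables. *Biometrika* 71.

## A. Proof of Proposition 1

Regard $H=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$ as a weighted bipartite graph. Its spectrum lies in $\Sigma=[-1,-\rho]\cup[\rho,1]$. Put $D_i=(H^2)_{ii}=\sum_jH_{ij}^2\le1$.

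Take vertices $i,j$ on opposite sides, and let $w=H_{ij}$ and $\zeta=(e_i+e_j)/\sqrt2$. Let $\Lambda$ be the spectral measure of $H$ at $\zeta$, a probability measure on $\Sigma$ with moments $m_r=\zeta^\top H^r\zeta$. Then $m_1=w$ and $m_2=(D_i+D_j)/2$. The vector $\xi=(H-wI)\zeta$ vanishes at $i$ and $j$ and is nonnegative elsewhere. Hence

$$0\le\xi^\top H\xi=\int t(t-w)^2\,d\Lambda(t)=m_3-2wm_2+w^3. \tag{4}$$

**No entry lies in $(1-\rho,\rho)$.** Suppose $w$ does. Since $\rho(\rho+w)-(1-w)=(1+\rho)(w-1+\rho)>0$, we can choose $c$ with $1-w<c<\rho(\rho+w)$.

- On $[\rho,1]$ we have $t-w>0$ and $t(t-w)\le1-w<c$.
- On $[-1,-\rho]$ we have $t-w<0$ and $t(t-w)\ge\rho(\rho+w)>c$.

So $(t-w)\{t(t-w)-c\}<0$ on $\Sigma$. Integrating and using $m_1=w$ contradicts (4).

Call an edge *heavy* if its weight is at least $\rho$, and *light* otherwise. Light edges have weight at most $1-\rho<1/2$.

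**A bound for light edges.** On $\Sigma$ we have $(t-1)(t^2-\frac14)\le0$, so $m_3\le m_2+(w-1)/4$. With (4), this gives

$$(1-2w)m_2\ge\tfrac14(1-w-4w^3)=\tfrac14(1-2w)(1+w+2w^2).$$

For a light edge we may divide by $1-2w$ and obtain

$$D_i+D_j\ge\tfrac12+\tfrac w2+w^2. \tag{5}$$

**Every vertex $i$ has a neighbor $j$ with**

$$H_{ij}>0,\qquad D_j-H_{ij}^2<\tfrac14. \tag{6}$$

Since $H$ has nonnegative entries,

$$(H^4)_{ii}=D_i^2+\sum_{l\ne i}\Big(\sum_jH_{ij}H_{jl}\Big)^2\ge D_i^2+\sum_jH_{ij}^2(D_j-H_{ij}^2).$$

Also $(t^2-\rho^2)(t^2-1)\le0$ on $\Sigma$, so $(H^4)_{ii}\le D_i-\rho^2(1-D_i)$. If no $j$ satisfied (6), we would get $D_i^2+D_i/4\le D_i-\rho^2(1-D_i)$. This rearranges to

$$(D_i-\tfrac12)^2+(\rho^2-\tfrac14)(1-D_i)\le0.$$

Both terms are nonnegative and they cannot vanish together, which proves the claim. Note that (6) forces every edge at $j$ other than $ij$ to be light.

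**Every vertex has a heavy edge.** Otherwise, among the vertices with none, take $i$ with the smallest $D_i$. Choose $j$ as in (6) and let $w=H_{ij}$. The edge $ij$ is light, so $j$ has no heavy edge either. But (5) and (6) give

$$D_i>\tfrac14+\tfrac w2\ge\tfrac14+w^2>D_j,$$

contradicting the choice of $i$.

**The heavy edges form a perfect matching.** Given $i$, choose $j$ as in (6). Since $j$ has a heavy edge, $ij$ is heavy and is the only heavy edge at $j$. The same argument applied to $j$ gives a vertex $i'$ whose only heavy edge is $ji'$. Then $i'=i$, so $i$ has exactly one heavy edge. ∎

## B. Proof of Proposition 2

**The case $k=2$.** Choose $\pi_T$ by the sign of $\det T$, and relabel so that the determinant is positive. Write $d=\sqrt{T_{11}T_{22}}$, $b=T_{12}$ and $c=T_{21}$. By Cauchy–Schwarz, $\mu_1\nu_2\ge(d+b)^2$ and $\mu_2\nu_1\ge(d+c)^2$. Therefore

$$\rho\le\frac{d^2-bc}{\sqrt{\mu_1\mu_2\nu_1\nu_2}}\le\frac{d}{d+b+c},$$

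and so

$$f^\top Tf\ge\Big(1-\frac{b+c}{2d}\Big)\sum_iT_{ii}f_i^2\ge\frac{3\rho-1}{2\rho}\sum_iT_{ii}f_i^2 .$$

Also $\rho^2\le\prod_i(T_{ii}/\mu_i)(T_{ii}/\nu_i)$, and each ratio is at most one. Thus $T_{ii}\ge\rho^2(\mu_i+\nu_i)/2$, which gives (2).

**The case $k\ge3$.** Let $\pi_T$ be the permutation that Proposition 1 assigns to the normalization of $T$. It is locally constant because of the gap between heavy and light entries. Relabel so that it is the identity, and put

$$m_i=\sqrt{\mu_i\nu_i},\qquad u_i=\sqrt{\nu_i/\mu_i},\qquad v_i=1/u_i,\qquad F=T-\tfrac12\operatorname{diag}(m).$$

By Proposition 1, $F$ has nonnegative entries. Its $i$th row sum is $m_i(v_i-\frac12)$ and its $i$th column sum is $m_i(u_i-\frac12)$. Hence $u_i,v_i\in[\frac12,2]$.

For any vector $g$, the bound $\rho(T)\ge\frac12$ gives $\sum_i(Tg)_i^2/\mu_i\ge\frac14\sum_i\nu_ig_i^2$. Substitute $(Tg)_i=\frac12m_ig_i+(Fg)_i$, and apply Cauchy–Schwarz to each row of $F$:

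$$0\le\sum_i\Big\{u_ig_i(Fg)_i+\frac{(Fg)_i^2}{\mu_i}\Big\}\le\sum_{i,j}F_{ij}\big\{u_ig_ig_j+(1-\tfrac{u_i}2)g_j^2\big\}.$$

Take $g_i=v_if_i$, and add the corresponding inequality for $T^\top$ with $g_i=u_if_i$. The result is

$$\sum_{i,j}F_{ij}\,Q(u_i,v_j;f_i,f_j)\ge0, \tag{7}$$

where

$$Q(u,v;x,y)=(u+v)xy+(1-\tfrac v2)u^2x^2+(1-\tfrac u2)v^2y^2 .$$

Define $\Theta(u)=\frac34u^2+\frac23(\frac54-u)^2$. Comparing coefficients verifies the identity

$$\begin{aligned}\tfrac74xy+\Theta(u)x^2+\Theta(v)y^2-Q={}&\tfrac23\big\{(\tfrac54-u)x+(\tfrac54-v)y\big\}^2\\&+\tfrac14(2v-1)u^2x^2+\tfrac14(2u-1)v^2y^2-\tfrac13(2u-1)(2v-1)xy .\end{aligned}$$

For $u,v\ge\frac12$ we have $u^2\ge2u-1\ge0$ and $v^2\ge2v-1\ge0$. The last line is then at least

$$(2u-1)(2v-1)\big(\tfrac14x^2+\tfrac14y^2-\tfrac13xy\big)\ge0.$$

So $Q\le\frac74xy+\Theta(u)x^2+\Theta(v)y^2$. Insert this in (7) and use the row and column sums of $F$:

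$$0\le\tfrac74f^\top Ff+\sum_im_if_i^2\big\{\Theta(u_i)(v_i-\tfrac12)+\Theta(v_i)(u_i-\tfrac12)\big\}.$$

With $t=u_i+v_i$ and $u_iv_i=1$, the term in braces equals

$$\frac{-17t^2+79t-71}{24}\le\frac1{24}\Big(\frac{79^2}{68}-71\Big)<\frac{13}{15}.$$

Since $f^\top Ff=f^\top Tf-\frac12\sum_im_if_i^2$, we conclude that

$$f^\top Tf\ge\tfrac47\big(\tfrac78-\tfrac{13}{15}\big)\sum_im_if_i^2=\tfrac1{210}\sum_im_if_i^2 .$$

Finally, $\mu_i+\nu_i=m_i(u_i+v_i)\le\frac52m_i$, which gives (2) with $\kappa=1/525$. ∎

## C. Proof of Theorem 1: Upper Bounds

Constants $C,c$ depend only on the fixed parameters of Theorem 1.

**Lemma 1.** *If $\rho>\rho_k$, then with probability at least $1-C/n$,*

$$\|\hat h-h^*\|^2\le C\big(\epsilon_h^2+\tfrac{\log n}n\big),\qquad\|\hat q-q^*\|^2\le C\big(\epsilon_q^2+\tfrac{\log n}n\big).$$

*Proof.* Let $\Psi=g(Y-h)-\frac\kappa2g^2$ for $g\in\mathcal G_h$ and a candidate $h$. It is bounded, $\mathbb E\Psi^2\le C\|g\|^2$, and by (1),

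$$\mathbb E\Psi=\mathbb E[g(h^*-h)]-\tfrac\kappa2\|g\|^2 .$$

There are at most $K^3(k!)^2$ pairs $(g,h)$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ all of them satisfy $|(\mathbb P_n-\mathbb E)\Psi|\le\frac\kappa4\|g\|^2+r_n$, where $r_n=C\log n/n$. On this event,

$$V_h(h_{j^*})\le\max_g\big\{\epsilon_h\|g\|-\tfrac\kappa4\|g\|^2\big\}+r_n\le\epsilon_h^2/\kappa+r_n .$$

By continuity and connectedness, the permutation $\pi_a=\pi_{T_{a,x}}$ does not depend on $x$. Put $d=h_{j^*}-\hat h$ and $g(z,a,x)=d(\pi_a(z),a,x)$, so that $g\in\mathcal G_h$. Applying (2) given $(A,X)$ yields $\mathbb E[gd]\ge\kappa(\|g\|^2+\|d\|^2)$. Hence

$$V_h(\hat h)\ge\kappa\|d\|^2+\tfrac\kappa4\|g\|^2-\epsilon_h\|g\|-r_n\ge\kappa\|d\|^2-\epsilon_h^2/\kappa-r_n .$$

Since $V_h(\hat h)\le V_h(h_{j^*})$, the first bound follows.

For $q$, equation (1) gives $\mathbb E\sum_ag(W,a,X)=\mathbb E[q^*g]$ and $\mathbb E\sum_ag(W,a,X)^2=\mathbb E[q^*g^2]\le M\|g\|^2$. The function averaged in $V_q$ thus has mean $\mathbb E[g(q^*-q)]-\frac\kappa2\|g\|^2$ and second moment at most $C\|g\|^2$. The same argument applies with $\pi_a^{-1}$. ∎

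We use two standard bounds for independent, identically distributed vectors in a separable Hilbert space.

**(a)** If $|\phi|^2\le b$, $b\ge1$ and $\mathbb E\,\phi\otimes\phi\preceq I$, then $\|(\mathbb P_n-\mathbb E)\phi\otimes\phi\|_{\rm op}\le\frac12$ with probability at least $1-Cbe^{-cn/b}$. This follows from the operator Bernstein inequality (Minsker, 2017).

**(b)** If $\mathbb E\zeta=0$, $|\zeta|\le b$ and $\mathbb E\,\zeta\otimes\zeta\preceq vI$, then with probability at least $1-e^{-t}$,
$$|\mathbb P_n\zeta|\le2\mathbb E|\mathbb P_n\zeta|+\sqrt{2vt/n}+4bt/(3n)$$
(Bousquet, 2002).

**Lemma 2.** *Let $\lambda\in[\lambda_n,1]$. Let $\hat\tau_{jl}$ and $\tilde\tau$ be the kernel ridge fits to $\Gamma(h_j,q_l)$ and $\Gamma(h^*,q^*)$. There is an event $E$ of probability at least $1-C/n$ such that $\mathbb E[\|\tilde\tau-\tau^*\|^2\mathbb 1_E]\le C\lambda^{1-2\beta}$. On $E$, we have $\|f\|^2\le2\|f\|_{n,\lambda}^2$ for all $f\in\mathcal C$, and for all $j,l$,*

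$$\|\hat\tau_{jl}-\tilde\tau\|_{n,\lambda}^2\le C\big[n^{-\gamma}+\min\{\Delta_h^2,\ \Delta_q^2,\ \lambda^{-p}\Delta_h^2\Delta_q^2\}\big], \tag{8}$$

*where $\Delta_h=\|h_j-h^*\|$ and $\Delta_q=\|q_l-q^*\|$.*

*Proof.* Let $\phi(x)=\big(\sqrt{\sigma_j/(\sigma_j+\lambda)}\,\psi_j(x)\big)_j\in\ell_2$. Assumption 3 gives $|\phi|^2\le C\lambda^{-p}\le Cn^{1-\gamma}$, and $\mathbb E\,\phi\otimes\phi\preceq I$. For $f=\langle t,\phi\rangle$,

$$\|f\|^2+\lambda\|f\|^2_{\mathcal C}=|t|^2,\qquad\|f\|_{n,\lambda}^2=\langle t,\hat Ht\rangle,\qquad\hat H=I+(\mathbb P_n-\mathbb E)\phi\otimes\phi .$$

The ridge fit to a response $\Gamma$ has coefficient $\hat H^{-1}\mathbb P_n\Gamma\phi$. By (a), $\frac12I\preceq\hat H\preceq\frac32I$ with probability at least $1-C/n$.

Let $\xi_{jl}=\Gamma(h_j,q_l)-\Gamma(h^*,q^*)$, which is bounded. By (b) with $t=3\log n$ and a union bound, with probability at least $1-1/n$,

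$$\max_{j,l}|(\mathbb P_n-\mathbb E)\xi_{jl}\phi|^2\le C\Big(\frac{n^{1-\gamma}+\log n}{n}+\frac{n^{1-\gamma}\log^2n}{n^2}\Big)\le Cn^{-\gamma}.$$

Let $E$ be the intersection of these two events. By (1),

$$b_{jl}(X):=\mathbb E[\xi_{jl}\mid X]=-\mathbb E[s_A(h_j-h^*)(q_l-q^*)\mid X].$$

Thus $\|b_{jl}\|\le2M\min(\Delta_h,\Delta_q)$ and $\|b_{jl}\|_1\le\Delta_h\Delta_q$. Also $|\mathbb E\,b_{jl}\phi|^2\le\min\{\|b_{jl}\|^2,C\lambda^{-p}\|b_{jl}\|_1^2\}$. Since $\hat\tau_{jl}-\tilde\tau$ has coefficient $\hat H^{-1}\mathbb P_n\xi_{jl}\phi$, this proves (8).

Finally, let $f_\lambda=\langle\mathbb E\tau^*\phi,\phi\rangle$. Then

$$\|f_\lambda-\tau^*\|^2=\sum_j\Big(\frac{\lambda}{\sigma_j+\lambda}\Big)^2\tau_j^2\le\lambda^{1-2\beta}.$$

The coefficient of $\tilde\tau-f_\lambda$ is $\hat H^{-1}(\mathbb P_n-\mathbb E)[\{\Gamma(h^*,q^*)-f_\lambda\}\phi]$. As $\|f_\lambda\|\le\|\tau^*\|\le2M$, its second moment on $E$ is at most $Cn^{-\gamma}\le C\lambda^{1-2\beta}$. ∎

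Because $|\tau^*|\le2M$, clipping does not increase the error, and the failure events contribute at most $C/n$ to the risk.

**Part (i).** Bound (8) holds for all pairs at once, so it applies to the selected pair. The errors of that pair are bounded by Lemma 1, or by Assumption 4 if $K=1$. Let $\omega=\max(n^{-1},\epsilon_h^2\epsilon_q^2)$.

- If $\min(\epsilon_h^2,\epsilon_q^2)\le\omega^\gamma$, take $\lambda=\lambda_n$. The risk is at most $C\{n^{-\gamma}+\min(\epsilon_h^2,\epsilon_q^2)\}$.
- Otherwise both $\epsilon_h^2$ and $\epsilon_q^2$ exceed $n^{-\gamma}$, so the selected errors are at most $C\epsilon_h$ and $C\epsilon_q$. Take $\lambda=\omega^{1/(1-2\beta+p)}$. The risk is at most $C(\lambda^{1-2\beta}+\lambda^{-p}\omega)\le C\omega^\gamma$.

Together these give the stated bound.

**Part (ii).** On $E$, bound (8) puts every $\hat\tau_{j^*l}$ within $C(n^{-\gamma/2}+\epsilon_h)$ of $\tilde\tau$ in $\|\cdot\|_{n,\lambda}$. By the choice of $\hat j$,

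$$\|\hat\tau_{\hat j1}-\hat\tau_{\hat jl^*}\|_{n,\lambda}\le C(n^{-\gamma/2}+\epsilon_h).$$

Bound (8) also gives $\|\hat\tau_{\hat jl^*}-\tilde\tau\|_{n,\lambda}\le C(n^{-\gamma/2}+\epsilon_q)$. The triangle inequality and the oracle bound in Lemma 2 finish the proof. ∎

## D. Proof of Theorem 1: Lower Bounds

We describe a law at each $x$ by the matrices $S_a(z,w)=P(A=a,Z=z,W=w\mid X=x)$ and the vectors $\mathbf h_a=h^*(\cdot,a,x)$. By (1), the treatment bridge $\mathbf q_a=q^*(\cdot,a,x)$ is the solution of

$$\mathbf q_a^\top S_a=\mathbf 1^\top(S_0+S_1). \tag{9}$$

**Lemma 3.** *Let $\mathcal N$ be a compact set of invertible tables with positive entries. There is $\eta>0$ with the following property. Suppose $S_0,S_1$ are positive multiples of tables in $\mathcal N$, with total mass one, and $\mathbf h_a\in[-\eta,\eta]^k$, all measurable in $x$. Then some law satisfying Assumption 1, with $Y\in\{\pm1\}$, has outcome bridge $\mathbf h_a$ and*

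$$P(a,z,w,y\mid x)=\tfrac12\big\{S_a(z,w)+y\,(S_a\mathbf h_a)(z)/k\big\}. \tag{10}$$

*Its CATE is $\mathbb E[\mathbf h_1(W)-\mathbf h_0(W)\mid X]$.*

*Proof.* Let $L=(1-\eta)I+\eta\mathbf 1\mathbf 1^\top/k$, with $\eta$ so small that $TL^{-1}$ has positive entries for all $T\in\mathcal N$. Given $X=x$, generate the variables in three steps:

1. Draw $(A,Z,U)$ with probabilities $(S_aL^{-1})(z,u)$. These sum to one because $L^{-1}\mathbf 1=\mathbf 1$.
2. Draw $W$ from the row $L(U,\cdot)$.
3. Draw each $Y(a)\in\{\pm1\}$ with mean $(L\mathbf h_a)(U)/\{kL(U,W)\}$, which lies in $[-1,1]$, and set $Y=Y(A)$.

Then $(W,Y(0),Y(1))\perp(Z,A)\mid U,X$. Completeness holds because $L$ and $S_aL^{-1}$ are invertible. Also

$$\mathbb E[Y(a)\mid U,X]=(L\mathbf h_a)(U)=\mathbb E[\mathbf h_a(W)\mid U,X],$$

which gives the outcome bridge and the CATE. Equation (9) is solvable because $S_a$ is invertible. Summing over $U$ gives (10). ∎

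**Lemma 4.** *Let $Q^\pm(o\mid x,\theta)$ be mass functions for $o=(a,z,w,y)$ that are continuous in $\theta\in\mathbb R/\mathbb Z$ and satisfy $\int Q^+d\theta=\int Q^-d\theta$. Suppose that for every integer $N\ge1$, the laws $Q^\pm(o\mid x,Nx)$ with uniform $X$ belong to the model. Suppose also that they share one library, and that their CATEs $\tau^\pm$ do not depend on $N$. Then $\mathfrak R_n\ge\|\tau^+-\tau^-\|^2/4$.*

*Proof.* Draw $N$ uniformly from $\{1,\dots,N_0\}$. The two mixture densities of the sample are

$$\frac1{N_0}\sum_{N\le N_0}\prod_{i\le n}Q^\pm(o_i\mid x_i,Nx_i).$$

For almost every $(x_1,\dots,x_n)$, the numbers $1,x_1,\dots,x_n$ are rationally independent. By Weyl's theorem, $(Nx_1,\dots,Nx_n)$ is then equidistributed on the torus. As $N_0\to\infty$, both densities therefore converge to $\prod_i\int Q^+(o_i\mid x_i,\theta)\,d\theta$. By dominated convergence, their total variation distance $\mathrm{TV}$ tends to zero.

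Every estimate satisfies $\|\hat\tau-\tau^+\|^2+\|\hat\tau-\tau^-\|^2\ge\|\tau^+-\tau^-\|^2/2$. The average of the two mixture risks is thus at least $(1-\mathrm{TV})\|\tau^+-\tau^-\|^2/4$. ∎

By (10), the averaging condition in Lemma 4 holds whenever $\int S_a\,d\theta$ and $\int S_a\mathbf h_a\,d\theta$ do not depend on the sign $\pm$.

Below, $c>0$ is a sufficiently small constant, independent of $n,\epsilon_h,\epsilon_q$. It keeps the conditional tables in $\mathcal N$, the outcome bridges in $[-\eta,\eta]^k$, the treatment bridges bounded by $4$ and the CATEs in the Sobolev ball. Libraries are padded to size $K$ by repetition.

### D.1 The Terms $\epsilon_q^2$ and $\epsilon_h^2$ below the Threshold

Let $\rho<\rho_k$ and $K\ge2$. Take the loop (3), and let $\mathcal N$ be a compact neighborhood of it consisting of positive tables of strength at least $\rho$. Put $\bar\mu=\bar T\mathbf 1$, and choose unit vectors $u,v$ with $u^\top\bar T=0$ and $\bar Tv=0$. Then $\mathbf 1^\top\bar\mu=1$ and $u^\top\bar\mu=0$. Since $\bar T\mathbf 1\neq0$, the vector $v$ is not constant, so there is $\ell$ with $\ell^\top v=1$ and $\ell^\top\mathbf 1=0$.

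**An exact outcome bridge in the library.** With $t=c\epsilon_q$, set

$$S_a=\tfrac12(T_\theta-ts_a\bar\mu\ell^\top),\qquad\mathbf h_a^\pm=\pm c\,(v+ts_a\mathbf 1).$$

The matrices $S_a$ do not depend on the sign, and $\int S_a\mathbf h^\pm_a\,d\theta=0$ because

$$(\bar T-ts_a\bar\mu\ell^\top)(v+ts_a\mathbf 1)=ts_a\bar\mu-ts_a\bar\mu=0 .$$

Equation (9) gives $\mathbf q_a=2\cdot\mathbf 1+ts_aS_a^{-\top}\ell$, which is uniformly within $\epsilon_q$ of $2$. The functions $h^\pm$ do not involve $\theta$, so the library $\{h^+,h^-\}$, $\{2\}$ serves for all $N$ and both signs. The CATEs are the constants $\pm2c^2\epsilon_q$. Lemma 4 gives $\mathfrak R_n\ge4c^4\epsilon_q^2$.

**An exact treatment bridge in the library.** With $t=c\epsilon_h$, set

$$S_a^\pm=\tfrac12(I\mp cs_a\bar\mu u^\top)T_\theta,\qquad\mathbf h_a^\pm=t\,(T_\theta^{-1}u\pm cs_a\mathbf 1),\qquad\mathbf q_a^\pm=2(\mathbf 1\pm cs_au).$$

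Here $S_0^\pm+S_1^\pm=T_\theta$ and $(\mathbf 1\pm cs_au)^\top(I\mp cs_a\bar\mu u^\top)=\mathbf 1^\top$, so (9) holds. Moreover,

$$\int S_a^\pm\,d\theta=\tfrac12\bar T,\qquad\int S_a^\pm\mathbf h_a^\pm\,d\theta=\tfrac t2(I\mp cs_a\bar\mu u^\top)(u\pm cs_a\bar\mu)=\tfrac t2u .$$

Neither depends on the sign. Since $|h^\pm|\le\epsilon_h$ and $q^\pm$ do not involve $\theta$, the library $\{0\}$, $\{q^+,q^-\}$ is admissible. The CATEs are the constants $\pm2c^2\epsilon_h$, so $\mathfrak R_n\ge4c^4\epsilon_h^2$.

### D.2 The Terms Present at Every Strength

Now let $\rho<1$ and $K\ge1$ be arbitrary. Fix a positive table $T^\circ$ with $\rho(T^\circ)>\rho$, and a small compact neighborhood $\mathcal N$ of it. Put $\alpha=(1-2\beta)/(2p)$. Then $\gamma=2\alpha/(2\alpha+1)$, and Assumption 3 reads $\|\tau^*\|_\alpha^2:=\sum_jj^{2\alpha}\tau_j^2\le1$.

Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $|\varphi|\le1$. A signed sum $f$ of $m$ disjointly supported translates of $\varphi(\cdot/b)$ in $[0,1]$, where $b\le1$, satisfies

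$$\|f\|_\alpha^2\le Cmb^{1-2\alpha}. \tag{11}$$

For integer orders this follows by differentiation and Parseval's identity. For other orders it follows from Hölder's inequality between the orders $0$ and $\lceil\alpha\rceil$.

**The product term.** We may assume $\epsilon_h\epsilon_q>0$. Let

$$b=\max\{(\epsilon_h\epsilon_q)^{2/(2\alpha+1)},\epsilon_h^2,\epsilon_q^2\},\qquad f(x)=\frac{c\epsilon_q}{\sqrt b}\mathbb 1\{x\le b\},\qquad g(x)=\frac{c\epsilon_h}{\sqrt b}\varphi(x/b).$$

Then $b\le1$ and $|f|,|g|\le c$. Set

$$S_a=\tfrac12(1+s_af\cos2\pi\theta)\,T^\circ,\qquad\mathbf h_a^\pm=\pm g\,(2\cos2\pi\theta-s_af)\,\mathbf 1 .$$

The conditional table is always $T^\circ$, and $\int S_a\mathbf h_a^\pm\,d\theta=0$. The treatment bridge is $2/(1+s_af\cos2\pi\theta)$. Since $|q^*-2|\le4f$ and $|h^*|\le3|g|$, the library $\{0\}$, $\{2\}$ is admissible.

The CATEs are $\mp2fg$. By (11), their squared Sobolev norm is at most $Cc^4\epsilon_h^2\epsilon_q^2b^{-1-2\alpha}\le1$. Lemma 4 gives

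$$\mathfrak R_n\gtrsim\epsilon_h^2\epsilon_q^2/b=\min\{(\epsilon_h\epsilon_q)^{2\gamma},\epsilon_h^2,\epsilon_q^2\}.$$

**The oracle term.** Let $m=\lceil n^{1/(2\alpha+1)}\rceil$. For $\omega\in\{\pm1\}^m$, put $f_\omega(x)=cm^{-\alpha}\sum_i\omega_i\varphi(mx-i+1)$ and

$$S_a=\tfrac12\{T^\circ+f_\omega(x)\,e_1(e_1-e_2)^\top\},\qquad\mathbf h_0=0,\qquad\mathbf h_1=ce_1 .$$

Here $q^*=2$. Neither bridge depends on $\omega$, so both can be placed in the library. The CATE is $c\{\mathbf 1^\top T^\circ e_1+f_\omega\}$, which lies in the Sobolev ball by (11).

The probabilities (10) are bounded away from zero. Flipping one sign changes them by at most $Ccm^{-\alpha}$, and only on an interval of length $1/m$. The Kullback–Leibler divergence between the two samples is therefore at most $Cc^2nm^{-2\alpha-1}\le1$. The same flip changes the CATE on that interval by order $m^{-2\alpha-1}$ in squared norm. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\mathfrak R_n\gtrsim m^{-2\alpha}\asymp n^{-\gamma}$.

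The oracle and product terms give the lower bound in (i). The oracle term and Section D.1 give the lower bound in (ii). ∎
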